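# A Product Law for Known Operator Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many training samples a known operator saves when training has to be computationally efficient. Existing risk estimates add one term per learned layer, proportional to its parameter count. We consider networks on $\mathbb C^n$ in which $L$ learned diagonal phase layers, with $p_1,\dots,p_L$ parameters, alternate with known unitary operators. With unlimited computation the additive picture holds: $N$ samples suffice once $nN$ is large compared with $p_1+\dots+p_L$. For efficient learning with generic operators, we find the threshold $nN\approx\sqrt{p_1\cdots p_L}$ instead. Below it, and for $N<n$, no low-degree polynomial learner improves appreciably on a dense matrix that ignores the operators, even without noise. A polylogarithmic factor above it, a polynomial-time algorithm attains the additive rate. Knowing a layer therefore divides the threshold by $\sqrt{p_l}$, and a rough guess of the layer does the same. With one weight per coordinate, two, three and four learned layers need about $1$, $\sqrt n$ and $n$ samples, although a constant number always suffices statistically. As an application, we prove a gap of the same size for three learned weightings and three learned filters.

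## 1 Introduction

Known operator learning builds the understood parts of a processing chain into a network and trains only the rest [15, 26]. Its main promise is that such a network needs far less data than a fully connected one.

Maier et al. [14] recently quantified this promise. Their risk estimator is a sum over learned layers, in which a layer with $p_l$ parameters contributes an estimation term of order $p_l\log N/N$. Replacing a layer by a known operator subtracts one term. The estimator assumes that training has already brought every layer to this accuracy. It leaves open whether a feasible procedure can do so from end-to-end data, and the accompanying experiments have one learned layer per network.

In this paper, we answer that question for a model with the same ingredients, namely learned diagonal weights between known linear operators. The sum of the parameter counts describes what the data determine. Their product describes what efficient methods can extract, where the negative half of this statement is proved for low-degree polynomial methods. The difference can be as large as the entire advantage over the fully connected network.

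**Contributions.**

1. We prove an additive risk bound for end-to-end least squares, without per-layer assumptions (Theorem 1).
2. We prove that low-degree learners gain almost nothing from generic known operators while $nN\ll\sqrt{p_1\cdots p_L}$ and $N<n$ (Theorem 2).
3. We give a polynomial-time algorithm that matches this threshold at every fixed depth and for all parameter counts. Layers with a rough initial guess drop out of the product (Theorem 3).
4. We prove a lower bound for explicit chains of weightings and circulant filters (Proposition 1).

Theorems 2 and 3 together are the main result.

## 2 Related Work

The analyses of known operator learning in [14, 15] propagate layer errors through the network and do not address computation. Problems with two unknown factors are well studied as blind calibration [11, 12].

A network that is linear in each of $L$ layers measures a rank-one tensor. Square-root thresholds are known for tensor PCA [10, 17], tensor completion [2] and tensor regression [13], and they suggested our exponent. Those results rely on independent noise entries, independently sampled entries or independent Gaussian measurement tensors. Here all measurement tensors are built from the same $L+1$ matrices. Moreover, the network preserves inner products, so its outputs are easily told apart from independent noise. We use the low-degree framework for estimation of Schramm and Wein [22], but replace their cumulant expansion by harmonic analysis on the unitary group. For level inequalities on compact groups, see [3]. Our algorithm combines tensor unfolding with a corrected diagonal [18] and the Grothendieck argument of Guédon and Vershynin [6].

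Products of random diagonal and Fourier-type matrices are known to imitate Haar unitaries. Nakata et al. [19] proved this for depth proportional to the order of the moments. Gulati, Khurana and Tomer [7] settled the constant-depth pseudorandomness conjecture of Ji, Liu and Song [8]. Proposition 1 is a learning-theoretic relative of these results, and we make no claim to the phenomenon itself. Fast matrices that look dense have also been built from cryptographic assumptions [25]. We know of no earlier work that locates the sample threshold for efficient learning of a deep network with known operators.

## 3 Known Operator Networks

Let $p_1,\dots,p_L\ge2$ divide $n$. For $v\in\mathbb C^{p_l}$, let $W(v)$ be the $n\times n$ diagonal matrix that repeats each entry of $v$ exactly $n/p_l$ times. Given known unitary matrices $K_0,\dots,K_L$, the network is

$$M(v)=K_L\,W(v_L)\,K_{L-1}\cdots K_1\,W(v_1)\,K_0 .\tag{1}$$

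The target is $M=M(w)$ with $w_l\in\mathbb T^{p_l}$, where $\mathbb T$ is the unit circle. Every layer is an isometry, so ill-conditioning plays no role. One may think of a wave passing through $L$ unknown phase screens with known propagation between them.

**Assumption 1 (Data).** The learner receives $K_0,\dots,K_L$ and $N$ pairs $(x_i,y_i)$ with $y_i=Mx_i+\sigma\xi_i$ and $0\le\sigma\le1$. The $x_i$ and $\xi_i$ are independent standard complex Gaussian vectors, independent of the network.

The risk of an estimate $\hat M$ is its test error per coordinate,

$$\mathcal R(\hat M)=\tfrac1n\mathbb E_x\|\hat Mx-Mx\|^2=\tfrac1n\|\hat M-M\|_F^2 .$$

The zero estimate has risk $1$. The *dense substitute* fits an unconstrained matrix. For $\sigma=0$ and $N\le n$, its minimum-norm solution has risk $1-N/n$. For any $\sigma$, the dense estimate

$$\mathbf S=\frac1N\sum_{i=1}^Ny_ix_i^*\tag{2}$$

has expected risk $(1+\sigma^2)n/N$. Ignoring the operators thus costs about $n$ samples.

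We call layer $l$ *warm* if the learner is given a guess $\tilde w_l\in\mathbb T^{p_l}$ with $|\langle\tilde w_l,w_l\rangle|\ge\gamma p_l$, for a fixed $\gamma>0$. A layer without a guess is *cold*. An exactly known layer is warm. We write

$$p=\sum_{l=1}^Lp_l,\qquad P=\prod_{l\text{ cold}}p_l .$$

**Assumption 2 (Generic operators).** The matrices $K_0,\dots,K_L$ are independent Haar unitaries, independent of the weights and guesses.

A *degree-$D$ learner* outputs a matrix whose entries are polynomials of degree at most $D$ in the real and imaginary parts of the labels. The coefficients may be arbitrary measurable functions of the inputs, operators and guesses. The output need not have the form (1).

Ridge regression with a fixed penalty has degree one. For fixed $L$, degree $n^c$ covers $n^{\Omega(1)}$ steps of unnormalized power iteration on a matrix of bounded degree. It also covers $\Omega(\log n)$ gradient steps on unconstrained weights, with label-independent initialization and step sizes.

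**Notational note.** We write $\langle A,B\rangle=\operatorname{tr}A^*B$, $\|\cdot\|$ for the operator norm, $\operatorname{av}(v)$ for the mean of the entries of $v$, and $\operatorname{ph}(z)=z/|z|$, with $\operatorname{ph}(0)=1$. Constants $C,c>0$ may change from line to line. They are absolute, except in Theorem 3 and Appendix C, where they may depend on $L$ and $\gamma$.

## 4 A Product Law for Known Operator Learning

We first confirm the additive estimate when computation is free.

**Theorem 1 (Sum law).** *Let Assumption 1 hold, with arbitrary unitary operators and $nN\ge p$. If $\hat w$ minimizes $\sum_i\|M(v)x_i-y_i\|^2$ over $\prod_l\mathbb T^{p_l}$, then*

$$\mathbb E\,\mathcal R(M(\hat w))\le C\,\frac{p}{nN}\log\frac{eLnN}{p}.$$

This is the form proposed in [14]. Since $p\le Ln$, a number of samples independent of $n$ reaches any fixed accuracy. The estimator, however, is the global minimizer of a nonconvex problem.

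**Theorem 2 (Product law, lower bound).** *Let Assumptions 1 and 2 hold. Let the cold weights be independent and uniform on $\mathbb T$, and let the warm weights be fixed and revealed exactly. For all $1\le N<n$ and $D\ge1$, every degree-$D$ learner satisfies*

$$\mathbb E\,\mathcal R(\hat M)\ \ge\ \Big(1-(2D)^{CL}\,\frac{nN}{\sqrt P}\Big)\Big(1-\frac Nn\Big).\tag{3}$$

The second factor is the noiseless risk of the dense substitute. Below the threshold, the operators do not buy even a constant fraction of this risk.

The matching algorithm uses the correlation $F(v)=\frac1n\langle M(v),\mathbf S\rangle$, which is conjugate-linear in each $v_l$.

1. For each cold layer $l$, form the Hermitian matrix $G_l$ with $v_l^*G_lv_l=\mathbb E|F(v)|^2$. The average is over uniform phases in the other cold layers, with the warm layers held at their guesses.
2. Maximize $\langle G_l,\Omega\rangle$ over $\Omega\succeq0$ with unit diagonal. Let $\tilde w_l$ consist of the phases of a top eigenvector of the maximizer.
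3. Every layer now has a guess. For each $l$, let $\hat w_l$ maximize $\operatorname{Re}F(\tilde w_1,\dots,v_l,\dots,\tilde w_L)$ over $v_l\in\mathbb T^{p_l}$. Output $\hat M=\operatorname{ph}(F(\hat w))\,M(\hat w)$.

The average in step 1 is a sum over $P/p_l$ tuples of basis vectors. Step 2 is a semidefinite program, and step 3 is solved coordinatewise. For fixed $L$, the algorithm runs in polynomial time.

**Theorem 3 (Product law, algorithm).** *Fix $L$ and $\gamma$, and let Assumptions 1 and 2 hold. Suppose that $N\le n$ and*

$$nN\ge(p+\sqrt P)\log^{L+1}n.\tag{4}$$

*Then, with probability $1-o(1)$ as $n\to\infty$, uniformly in the weights and guesses,*

$$\mathcal R(\hat M)\le C\,\frac{p+\log n}{nN}.$$

The proofs are in Appendices A to C. For the lower bound, we compare the network with a Haar unitary in each irreducible representation, where Schur orthogonality gives an exact product over layers. In the algorithm, averaging out a cold layer shrinks the signal by $p_l$ but the noise only by $\sqrt{p_l}$.

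**Corollary 1 (The value of a known operator).** *Fix $L,\gamma,\varepsilon>0$, let Assumptions 1 and 2 hold, and put*

$$N_*=\min\big\{n,\ \max\{1,\sqrt P/n\}\big\}.$$

*With $N\ge N_*\log^{L+2}n$ samples, a polynomial-time learner has risk $o(1)$ with probability $1-o(1)$. With $N\le N_*n^{-\varepsilon}$ samples and weights as in Theorem 2, every learner of degree at most $n^{c\varepsilon/L}$ has expected risk at least $1-o(1)$.*

*Proof.* Let $N_1$ be the least integer satisfying (4), and let $n$ be large. If $N_1\le n$, then $N\ge N_1$, and we apply Theorem 3 to $N_1$ samples. Otherwise $N\ge n\log n/(L+2)$, and we use (2). The second claim follows from (3). ∎

Between the extremes $1$ and $n$, replacing a cold layer by a known operator thus divides the sample requirement by $\sqrt{p_l}$. A guess with any fixed positive correlation has the same effect, up to logarithms.

**Sample sizes for full diagonal layers.** For $p_l=n$ and fixed $L$, the sample sizes are as follows, up to factors $n^{o(1)}$.

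| Cold layers | Least squares | Threshold $N_*$ | Dense substitute |
|---|---|---|---|
| at most 2 | $1$ | $1$ | $n$ |
| 3 | $1$ | $\sqrt n$ | $n$ |
| at least 4 | $1$ | $n$ | $n$ |

## 5 Weighting and Filtering Application

Filtered backprojection networks contain diagonal weightings and circulant filters [14, 26]. If the inner operators in (1) are alternately the discrete Fourier transform and its inverse, the learned layers are alternately phase weightings and all-pass filters. These operators are not generic, but they are *flat*: all entries have modulus $n^{-1/2}$.

**Proposition 1 (Flat operators).** *Let Assumption 1 hold, with $L\ge2$ cold layers, $p_l=n$ and independent uniform weights. Fix any unitary operators for which $K_1,\dots,K_{L-1}$ are flat. For $1\le N<n$ and $D\ge1$, every degree-$D$ learner satisfies*

$$\mathbb E\,\mathcal R(\hat M)\ge\Big(1-(2D)^{CL}\frac{N}{n^{(L-2)/4}}\Big)\Big(1-\frac Nn\Big).$$

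The proof is in Appendix D. A chain of three weightings and three filters has $6n$ parameters and can be applied in time $O(n\log n)$. By Theorem 1, a constant number of samples determines it to any fixed accuracy. By Proposition 1, learners of degree $n^{o(1)}$ need $n^{1-o(1)}$ samples, essentially as many as a matrix with $n^2$ free entries.

## 6 Discussion

Our results do not contradict the estimator of [14], which is conditional on its per-layer assumption. They show that this assumption contains a computational requirement. Within our model, the requirement is easily met when there are at most two cold layers. This suggests why networks with one learned layer, or with layers initialized from an analytic model, work with little data. It also suggests that rough models of many layers can be worth more than exact models of a few.

The analysis has four limitations. First, the lower bounds concern low-degree learners. Such bounds are standard evidence of computational hardness [10, 22], but they do not exclude all polynomial-time algorithms, and our own algorithm is not a polynomial. Second, the bounds match only for generic operators. For Fourier operators we prove a lower bound with a smaller exponent, and the threshold for $3\le L\le5$ remains open. Third, the layers are unitary and the inputs Gaussian. The lower bounds apply in the worst case to any architecture that contains these targets, but we claim no threshold for nonlinear layers or for CT backprojection. Fourth, Theorem 3 is asymptotic at fixed depth, and we report no experiments.

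## 7 Conclusion

For phase layers between generic known operators, the statistical cost of learning is bounded by the sum of the parameter counts. The cost of efficient learning, as measured by low-degree lower bounds and a matching algorithm, is set by the square root of their product. Four unknown full diagonal layers remove the whole advantage over a dense matrix, and rough knowledge of two of them restores it.

## References

[1] R. Adamczak. A note on the Hanson–Wright inequality for random vectors with dependencies. *Electron. Commun. Probab.*, 2015.

[2] B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. *COLT*, 2016.

[3] D. Ellis, G. Kindler, N. Lifshitz and D. Minzer. Product mixing in compact Lie groups. *STOC*, 2024.

[4] R. Goodman and N. Wallach. *Symmetry, Representations, and Invariants*. Springer, 2009.

[5] L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.

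[6] O. Guédon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Related Fields*, 2016.

[7] A. Gulati, D. Khurana and K. Tomer. How to build pseudorandom unitaries in Microcrypt. arXiv:2610.03711, 2026.

[8] Z. Ji, Y.-K. Liu and F. Song. Pseudorandom quantum states. *CRYPTO*, 2018.

[9] A. Knapp. *Lie Groups Beyond an Introduction*. Birkhäuser, 2002.

[10] D. Kunisky, A. Wein and A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

[11] Y. Li, K. Lee and Y. Bresler. Optimal sample complexity for blind gain and phase calibration. arXiv:1512.07293, 2015.

[12] S. Ling and T. Strohmer. Self-calibration and biconvex compressive sensing. *Inverse Problems*, 2015.

[13] Y. Luo and A. Zhang. Tensor-on-tensor regression: Riemannian optimization, over-parameterization, statistical-computational gap and their interplay. *Ann. Statist.*, 2024.

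[14] A. Maier, M. Hasan, P. Conrad and P. A. Pérez Toro. A deep risk estimator for known operator learning. arXiv:2605.08517, 2026.

[15] A. Maier et al. Learning with known operators reduces maximum error bounds. *Nature Machine Intelligence*, 2019.

[16] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[17] A. Montanari and E. Richard. A statistical model for tensor PCA. *NeurIPS*, 2014.

[18] A. Montanari and N. Sun. Spectral algorithms for tensor completion. *Comm. Pure Appl. Math.*, 2018.

[19] Y. Nakata, C. Hirche, M. Koashi and A. Winter. Efficient unitary designs with nearly time-independent Hamiltonian dynamics. arXiv:1609.07021, 2016.

[20] G. Pisier. Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.*, 2012.

[21] M. Rudelson and R. Vershynin. Non-asymptotic theory of random matrices: extreme singular values. *Proc. ICM*, 2010.

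[22] T. Schramm and A. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.

[23] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[24] J. Tropp. A comparison principle for functions of a uniformly random subspace. *Probab. Theory Related Fields*, 2012.

[25] V. Vaikuntanathan and O. Zamir. Improving algorithmic efficiency using cryptography. Preprint, 2025.

[26] T. Würfl et al. Deep learning computed tomography: learning projection-domain weights from image domain in limited angle problems. *IEEE Trans. Med. Imaging*, 2018.

## Appendix A: Tools and Proof of Theorem 1

We use the following known facts.

**(T1)** Haar measure on $U(n)^k$, with the Frobenius metric, satisfies a logarithmic Sobolev inequality with constant $C/n$ [16, Ch. 5]. Hence $\operatorname{Var}f\le\frac Cn\mathbb E\|\nabla f\|_F^2$, and a 1-Lipschitz function is within $C\sqrt{t/n}$ of its mean with probability at least $1-Ce^{-t}$. By [5], for $1<q\le2$ the heat semigroup at time $\frac Cn\log\frac1{q-1}$ is a contraction from $L^q$ to $L^2$.

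**(T2)** Let $Z$ be a centered random vector whose 1-Lipschitz functions deviate from their means by $t$ with probability at most $2e^{-t^2/\kappa^2}$. Then $\langle Z,BZ\rangle$ is within $C\kappa^2(\sqrt t\|B\|_F+t\|B\|)$ of its mean with probability at least $1-Ce^{-t}$ [1, Thm. 2.3]. Applied to the data, this gives, for each fixed $B$ and with the same probability,

$$|\langle B,\mathbf S-M\rangle|\le C\big(\|B\|_F\sqrt{t/N}+\|B\|\,t/N\big).\tag{5}$$

**(T3)** A centered Gaussian $d_1\times d_2$ matrix $Z$ satisfies $\Pr(\|Z\|\ge t)\le(d_1+d_2)e^{-t^2/2V}$, where $V=\max\{\|\mathbb EZZ^*\|,\|\mathbb EZ^*Z\|\}$ [23].

**(T4)** If $\Omega\succeq0$ has unit diagonal, then $|\langle H,\Omega\rangle|\le C\|H\|_{\infty\to1}$. This is Grothendieck's inequality [20].

**(T5)** Give each $\mathbb C^{p_l}$ any norm. The supremum of the modulus of an $L$-linear form over the unit balls is at most twice its maximum over a product of $\frac1{2L}$-nets, by telescoping. This product can be chosen with at most $(5L)^{2p}$ points.

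**Proof of Theorem 1.** Write $\hat M=M(\hat w)$, $\mathcal R=\mathcal R(\hat M)$ and $\Xi=\mathbf S-M$. All candidates are unitary, so $\hat w$ maximizes $\operatorname{Re}\langle M(v),\mathbf S\rangle$. Comparing with $w$ gives

$$\tfrac n2\mathcal R\le|\langle\hat M-M,\Xi\rangle|.$$

Put $\delta^2=p/(nN)$, take $t\ge Cp\log(eL/\delta)$, and let $\tau=t/(nN)\ge\delta^2$. We show that $\mathcal R\le C\tau$ with probability at least $1-Ce^{-t/2}$. Since $\mathcal R\le4$, we may assume $\tau\le1$. By (5), (T5) and a union bound, both of the following hold with that probability:

- $|\langle M(v),\Xi\rangle|\le Cn\sqrt\tau$ whenever all $\|v_l\|_\infty\le1$.
- $|\langle M(v)-M,\Xi\rangle|\le Cn\big(\sqrt{\tau\mathcal R(M(v))}+\tau\big)$ on a $\delta/L$-net of the torus in the maximum norm, which has at most $(CL/\delta)^p$ points.

Let $v$ be the net point nearest to $\hat w$. Then $\hat M-M(v)$ is a sum of $L$ terms $\frac\delta LM(v')$ with all $\|v'_l\|_\infty\le1$. Hence

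$$\mathcal R\le C\big(\sqrt\tau(\sqrt{\mathcal R}+\delta)+\tau+\delta\sqrt\tau\big),$$

which gives $\mathcal R\le C\tau$. Integrating the tail proves the theorem. ∎

## Appendix B: Proof of Theorem 2

We may assume that $2D\le n$ and that some layer is cold. Otherwise the right side of (3) is not positive.

**Representations.** We use standard facts from [4, 9]. The irreducible representations $(\rho_\lambda,V_\lambda)$ of $U(n)$ are indexed by nonincreasing $\lambda\in\mathbb Z^n$. Write $d_\lambda=\dim V_\lambda$ and $|\lambda|=\sum_i|\lambda_i|$. A polynomial $g$ of degree at most $k$ in $U,\bar U$ has the orthogonal expansion $g=\sum_{|\lambda|\le k}g_\lambda$, where

$$g_\lambda(U)=d_\lambda\operatorname{tr}(\hat g_\lambda\rho_\lambda(U)),\qquad\hat g_\lambda=\int g\,\rho_\lambda^*\,dU,\qquad\|g_\lambda\|_2^2=d_\lambda\|\hat g_\lambda\|_F^2 .$$

The Laplace eigenvalue of $g_\lambda$ is $\sum_i\lambda_i(\lambda_i+n+1-2i)$, which is at most $2n|\lambda|$ when $|\lambda|\le n$.

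**Lemma 1.** *If $g$ has degree at most $2D\le n$ and $\lambda\ne0$, then $\|g_\lambda\|_2\le(2D)^{C|\lambda|}\|g\|_1$.*

*Proof.* By (T1) and the eigenvalue bound, for $1<q\le2$,

$$\|g\|_2\le(q-1)^{-CD}\|g\|_q,\qquad\|g_\lambda\|_2\le(q-1)^{-C|\lambda|}\|g\|_q .$$

Hölder's inequality gives $\|g\|_q\le\|g\|_1^{1-\vartheta}\|g\|_2^\vartheta$ with $\vartheta=2-2/q$. The choice $q=4/3$ yields $\|g\|_2\le C^D\|g\|_1$. The choice $q=1+1/D$ then yields $\|g\|_q\le C\|g\|_1$, and the claim follows. ∎

Let $\Lambda_m$ be the set of $\lambda$ with $\sum_i\lambda_i=0$ and $|\lambda|=2m$. Each is given by two partitions of $m$, so $|\Lambda_m|\le4^m$. For $\lambda\in\Lambda_m$, we realize $V_\lambda$ inside $(\mathbb C^n)^{\otimes m}\otimes(\overline{\mathbb C^n})^{\otimes m}$. Its elements are *traceless*: contracting a plain slot with a conjugate slot gives zero. Indeed, contraction is equivariant, and its target contains only representations with $|\lambda'|\le2m-2$.

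Let $Z_{\lambda,l}$ project onto the vectors of $V_\lambda$ fixed by all $W(v)$ with $v\in\mathbb T^{p_l}$. For a subspace $E\subset\mathbb C^n$ of dimension $N+1$, let $\Pi_{\lambda,E}$ project onto the vectors fixed by the subgroup $U(E^\perp)$.

**Lemma 2.** *For $\lambda\in\Lambda_m$ and $2m\le n$,*

$$\operatorname{rank}Z_{\lambda,l}\le(4m^3/p_l)^m\,d_\lambda,\qquad\operatorname{rank}\Pi_{\lambda,E}\le(N+1)^{2m}.$$

*Proof.* We have $\lambda_1+\dots+\lambda_j\ge\min\{j,m,n-j\}$ for $j<n$. The sum is at least $j$ if $\lambda_j\ge1$, at least $n-j$ if $\lambda_{j+1}\le-1$, and equal to $m$ otherwise. So $\lambda$ dominates $(1^m,0^{n-2m},(-1)^m)$, and all permutations of this vector are weights of $V_\lambda$. Hence $d_\lambda\ge\binom n{2m}\ge(n/2m)^{2m}$.

A basis tensor is fixed by layer $l$ exactly when its plain and conjugate indices occupy the same multiset of weight-sharing blocks. There are at most $m!\,n^m(n/p_l)^m$ such tensors. This gives the first bound.

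By the first fundamental theorem of invariant theory, the $U(E^\perp)$-invariant tensors are spanned by products in which some plain–conjugate pairs of slots carry $I_{E^\perp}$ and the other slots carry vectors of $E$ or $\bar E$. Substitute $I_{E^\perp}=I-I_E$. A traceless tensor is orthogonal to every term containing $I$. A traceless invariant that is also orthogonal to $E^{\otimes m}\otimes\bar E^{\otimes m}$ is therefore zero. This gives the second bound. ∎

**Comparison with a Haar target.** Fix the operators, inputs and noise, and an independent test input $x_0$. Let $E=\operatorname{span}(x_0,\dots,x_N)$. For $U\in U(n)$, let $\hat M_U$ be the learner's output on the labels $Ux_i+\sigma\xi_i$, and put

$$g(U)=\tfrac1n\|\hat M_Ux_0-Ux_0\|^2 .$$

This is a nonnegative polynomial of degree at most $2D$. It depends only on the restriction of $U$ to $E$, so $\hat g_\lambda=\Pi_{\lambda,E}\,\hat g_\lambda$.

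Let $x_0^\perp$ be the component of $x_0$ orthogonal to $x_1,\dots,x_N$. For Haar $U$, the vector $Ux_0^\perp$ has mean zero given $Ux_1,\dots,Ux_N$. Hence $\|g\|_1\ge\|x_0^\perp\|^2/n$.

Put $\nu_\lambda=\mathbb E_w\rho_\lambda(M(w))$. The law of $M(w)$ is invariant under a global phase, so $\nu_\lambda=0$ unless $\sum_i\lambda_i=0$. By Cauchy–Schwarz,

$$|\mathbb E_wg_\lambda(M(w))|\le\|g_\lambda\|_2\sqrt{d_\lambda}\,\|\nu_\lambda\Pi_{\lambda,E}\|_F .$$

The constant term of $g$ is $\|g\|_1$. Lemma 1 and $g\ge0$ therefore give

$$\mathbb E_wg(M(w))\ge(1-\Delta)_+\frac{\|x_0^\perp\|^2}n,\qquad\Delta=\sum_{m=1}^D\sum_{\lambda\in\Lambda_m}(2D)^{Cm}\sqrt{d_\lambda}\,\|\nu_\lambda\Pi_{\lambda,E}\|_F .$$

The quantity $\Delta$ depends only on the operators and on $E$. The subspace $E$ is uniformly distributed and independent of the Gram matrix of $x_0,\dots,x_N$, which determines $\|x_0^\perp\|$. Also $\mathbb E\|x_0^\perp\|^2=n-N$, and $\mathbb E\,\Pi_{\lambda,E}=(\operatorname{rank}\Pi_{\lambda,E}/d_\lambda)I$ by Schur's lemma. With Lemma 2 and Jensen's inequality we obtain

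$$\mathbb E\mathcal R(\hat M)\ge(1-\mathbb E\Delta)\Big(1-\frac Nn\Big),\qquad\mathbb E\Delta\le\sum_{m=1}^D\big((2D)^CN\big)^m\max_{\lambda\in\Lambda_m}\big(\mathbb E\|\nu_\lambda\|_F^2\big)^{1/2}.\tag{6}$$

So far we have not used Assumption 2.

**The product.** Absorb the warm layers into the neighboring operators, which remain independent and Haar. Then $\nu_\lambda$ is an alternating product of matrices $\rho_\lambda(K)$ and the projections $Z_{\lambda,l}$ of the cold layers. For Haar $K$, a projection $Z$ and a fixed $B$, Schur's lemma gives

$$\mathbb E\|Z\rho_\lambda(K)B\|_F^2=\frac{\operatorname{rank}Z}{d_\lambda}\|B\|_F^2 .$$

Apply this once per cold layer, and use Lemma 2 and $d_\lambda\le n^{2m}$:

$$\mathbb E\|\nu_\lambda\|_F^2=d_\lambda\prod_{l\text{ cold}}\frac{\operatorname{rank}Z_{\lambda,l}}{d_\lambda}\le\Big(\frac{(4m^3)^Ln^2}{P}\Big)^m .$$

Thus $\mathbb E\Delta\le\sum_{m\ge1}\epsilon^m$ with $\epsilon=(2D)^{CL}nN/\sqrt P$. If $\epsilon\le1/2$, the expected risk is at least $(1-2\epsilon)(1-N/n)$. For $\epsilon>1/2$ this bound is trivial. Enlarging $C$ gives (3). ∎

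## Appendix C: Proof of Theorem 3

Throughout, $n$ is large and, without loss of generality, $\gamma\le1/2$.

**Normalization.** Replace $K_l$ by $K_lW(w_l)$ and divide the guesses entrywise by $w_l$. The algorithm commutes with this change, up to tie-breaking, which is arbitrary below. So we may assume $w_l=\mathbf 1$.

The matrices $R_l=K_{l-1}\cdots K_0$ are independent and Haar. Put

$$A_l(v)=R_l^*W(v)R_l=\sum_av_aQ_{l,a},$$

where the $Q_{l,a}$ are mutually orthogonal projections of rank $n/p_l$. Then

$$M(v)=M\,A_L(v_L)\cdots A_1(v_1),\qquad nF(v)=\langle A_L(v_L)\cdots A_1(v_1),S\rangle,$$

where $S=M^*\mathbf S=\frac1N\sum_i(x_i+\sigma M^*\xi_i)x_i^*$ is independent of the operators.

Let $s=n/N\in[1,n]$. An $n\times N$ standard Gaussian matrix has norm at most $C\sqrt n$ with probability $1-o(1)$ [21], and $S$ has rank at most $N$. Together with (5), this shows that with probability $1-o(1)$,

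$$\|S\|\le Cs,\qquad\|S\|_F^2\le Cns,\qquad|\operatorname{tr}S-n|\le n/4 .\tag{7}$$

In Sections C.1 and C.2 we condition on such an $S$.

### C.1 Averaging out one layer

Let $\mathcal T$ be a positive semidefinite operator on the Hilbert space of $n\times n$ matrices, written as $\mathcal T(B)=\sum_iX_iBY_i$. Its *partial traces* are $\sum_i(\operatorname{tr}X_i)Y_i$ and $\sum_i(\operatorname{tr}Y_i)X_i$.

Let $\mathcal T^\circ$ be obtained by replacing all $X_i$ and $Y_i$ by their traceless parts. The map $X\mapsto(\operatorname{tr}X)I/n$ is an average of unitary conjugations, so $\mathcal T^\circ$ is self-adjoint and $\|\mathcal T^\circ\|\le4\|\mathcal T\|$. Also $\operatorname{tr}\mathcal T^\circ=0$. We track the quantities

$$h=\|\mathcal T^\circ\|_F^2,\qquad u=\|\mathcal T^\circ(I)\|_F^2,\qquad\mu=\langle I,\mathcal T^\circ(I)\rangle .$$

A *left step* or *right step* through layer $j$ replaces $\mathcal T$ by

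$$\mathcal T'(B)=\mathbb E_vA^*\mathcal T(AB)\qquad\text{or}\qquad\mathcal T'(B)=\mathbb E_v\mathcal T(BA)A^*,$$

where $A=A_j(v)$. For a cold layer, $v$ is uniform and we put $q=p_j$. For a warm layer, $v=\tilde w_j$ and we put $q=1$.

A left step replaces $X_i$ by $\Phi(X_i)$, where $\Phi(X)=\mathbb E_vA^*XA$. A right step acts likewise on $Y_i$, and transposition exchanges the two cases. The map $\Phi$ preserves the trace and the identity, and it does not increase operator norms. So steps commute with $\mathcal T\mapsto\mathcal T^\circ$ and do not increase the norms of the partial traces. They also preserve positivity. For a cold layer, $\Phi(X)=\sum_aQ_aXQ_a$ is an orthogonal projection, where $Q_a=Q_{j,a}$.

By Schur's lemma, averaging over $R_j$ gives, for traceless $X$,

$$\mathbb E\Phi(X)=\theta X,\qquad\theta=\frac{\mathbb E_v|\operatorname{tr}A|^2-1}{n^2-1}\in\Big[\frac cq,\frac1q\Big].\tag{8}$$

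For the same reason, for fixed $v$ with $\|v\|_\infty\le1$, the matrix $A_0=A-\operatorname{av}(v)I$ has mean zero. Its covariance is a multiple of the projection onto traceless matrices, with factor at most $n/(n^2-1)$.

**Lemma 3.** *For a cold layer and traceless $X,X'$,*

$$\mathbb E\,\Phi(X)\Phi(X')=\alpha_1XX'+\alpha_2X'X+\alpha_3\operatorname{tr}(XX')I,$$

*where $|\alpha_1|\le C/q^2$ and $|\alpha_2|+|\alpha_3|\le C/(nq)$.*

*Proof.* The left side is bilinear and equivariant under conjugation, so it has this form by the first fundamental theorem. Let $r=n/q$, and let $(E_i)$ be an orthonormal basis of the traceless matrices. Then

$$\sum_iE_i^*YE_i=\sum_iE_iYE_i^*=(\operatorname{tr}Y)I-Y/n .$$

It follows that

$$\sum_iE_i^*\Phi(E_i)=\Big(r-\frac1n\Big)I,\qquad\sum_i\Phi(E_i)\Phi(X')E_i^*=\sum_aQ_a\operatorname{tr}(Q_aX')-\frac{\Phi(X')}n .$$

By Schur's lemma, the last sum over $a$ has mean $\beta X'$, where $\beta=(n-r)/(n^2-1)\le1/n$.

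We contract the claimed identity in three ways. First take its trace. Then set $X=E_i$, multiply by $E_i^*$ on the left or on the right, and sum over $i$. This gives

$$\begin{aligned}\alpha_1+\alpha_2+n\alpha_3&=\theta,\\ n\alpha_1-(\alpha_1+\alpha_2)/n+\alpha_3&=r\theta-\theta/n,\\ n\alpha_2-(\alpha_1+\alpha_2)/n+\alpha_3&=\beta-\theta/n .\end{aligned}$$

The solution is

$$\alpha_3=\frac{(n-r)\theta-\beta}{n^2-4},\qquad\alpha_1=\frac{r\theta-2\alpha_3}n,\qquad\alpha_2=\frac{\beta-2\alpha_3}n .$$

The bounds follow from $\theta\le1/q$ and $q\le n$. ∎

**Lemma 4.** *Let $\mathcal T$ be fixed, with partial traces of norm at most $b$. After one step, with expectations over $R_j$:*

1. $\mathbb Eh'\le h/q$.
2. $\mathbb Eu'\le C\big(u/q^2+h/(nq)\big)$.
3. $\mathbb E\mu'=\theta\mu$ *and* $\operatorname{Var}\mu'\le\frac Cn\big(u/q^2+h/(nq)\big)$.
4. $\mathbb E\|\mathcal T'\|\le C\log n\,\big(\|\mathcal T\|/q+b/n\big)$.

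*Proof.* By symmetry, consider a left step.

(1) A warm step preserves $h$. For a cold step, $\Phi$ is an orthogonal projection, so (8) gives $\mathbb Eh'=\theta h$.

(2) For a warm step, $u'=\|\mathcal T^\circ(A)\|_F^2$. The mean and covariance of $A_0$ give $\mathbb Eu'\le u+2h/n$. For a cold step, write $\mathcal T^\circ(B)=\sum_iX_iBY_i$ with traceless factors. Lemma 3 gives

$$\mathbb Eu'=\alpha_1u+\alpha_2\sum_{i,k}\operatorname{tr}(Y_i^*X_kX_i^*Y_k)+\alpha_3h .$$

The middle sum is the inner product of the four-index tensor $\sum_iX_i\otimes Y_i$ with a copy of itself in which two indices are exchanged. Its modulus is therefore at most $h$.

(3) The mean follows from (8). We have $\mu'=\mathbb E_v\langle A,\mathcal T^\circ(A)\rangle$. Along $R_je^{-tJ}$, with $J$ skew-Hermitian, its derivative at $t=0$ is

$$2\operatorname{Re}\big\langle J,\ \mathbb E_v\mathcal T^\circ(A)A^*-\mathbb E_vA^*\mathcal T^\circ(A)\big\rangle .$$

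The two averages equal $\mathcal T'^\circ(I)$ for a right step and a left step, respectively. Now use part (2) and the variance bound in (T1).

(4) A warm step preserves the norm. For a cold step, identify matrices with $\mathbb C^n\otimes\mathbb C^n$. Then

$$\|\mathcal T'\|=\max_a\|\mathcal T^{1/2}(V_a\otimes I)\|^2,$$

where $Q_a=V_aV_a^*$ and each $V_a$ is a Haar $n\times r$ isometry, $r=n/q$.

We compare with a Gaussian matrix, as in [24]. Let $\Gamma$ be $n\times r$ with independent complex Gaussian entries of variance $1/n$. In the polar decomposition $\Gamma=V|\Gamma|$, the factors are independent, $V$ is Haar, and $\mathbb E|\Gamma|=\kappa I$. A uniformly chosen singular value of $\Gamma$ has second moment $1$ and fourth moment $1+r/n\le2$. Hölder's inequality therefore gives $\kappa\ge2^{-1/2}$.

Put $Z=\mathcal T^{1/2}(\Gamma\otimes I)$. Then

$$\mathbb E[Z\mid V]=\kappa\,\mathcal T^{1/2}(V\otimes I),\qquad\mathbb EZZ^*=\mathcal T/q,\qquad\|\mathbb EZ^*Z\|\le b/n .$$

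With $k=\lceil\log n\rceil$, Jensen's inequality and (T3) give

$$\mathbb E\|\mathcal T'\|\le2\big(q\,\mathbb E\|Z\|^{2k}\big)^{1/k}\le C\log n\,(\|\mathcal T\|/q+b/n).\qquad∎$$

### C.2 Finding a guess for a cold layer

Fix a cold layer $l$. We have

$$nF(v)=\langle A_l,\ A_{l+1}^*\cdots A_L^*\,S\,A_1^*\cdots A_{l-1}^*\rangle .$$

Hence $n^2(G_l)_{aa'}=\langle Q_{l,a},\mathcal T(Q_{l,a'})\rangle$, where $\mathcal T$ arises from $\mathcal T_0(B)=S\langle S,B\rangle$ by left steps through layers $L,\dots,l+1$ and right steps through layers $1,\dots,l-1$. Each step uses a fresh Haar matrix, and $\mathcal T$ is independent of $R_l$.

**Iterating the steps.** The partial traces of $\mathcal T_0$ are $S^*S$ and $SS^*$, and

$$\mathcal T_0^\circ(I)=\overline{\operatorname{tr}S}\;S-\frac{SS^*+S^*S}n+\frac{\|S\|_F^2}{n^2}I .$$

So (7) gives

$$b\le Cs^2,\quad\|\mathcal T_0\|\le Cns,\quad h_0\le Cn^2s^2,\quad u_0\le Cn^3s,\quad\mu_0\ge n^2/2 .$$

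Let $P_k$ be the product of the numbers $q$ in the first $k$ steps. Lemma 4 and induction give

$$\mathbb Eh_k\le\frac{Cn^2s^2}{P_k},\quad\mathbb Eu_k\le C\Big(\frac{n^3s}{P_k^2}+\frac{ns^2}{P_k}\Big),\quad\mathbb E\|\mathcal T_k\|\le C\log^kn\Big(\frac{ns}{P_k}+\frac{s^2}n\Big).\tag{9}$$

At the end, $P_{L-1}=P/p_l$. Put

$$\mu_*=\frac{n^2p_l}P,\qquad\eta=\frac{p_ls}{n^2}+\frac{Ps^2}{n^4}=\frac{p_l}{nN}+\frac P{(nN)^2}.$$

By (4), $\eta\le2\log^{-L-1}n$.

By Lemma 4(3), $\mu_k/(\theta_1\cdots\theta_k)$ is a martingale. By (8) and (9), its increments have variance at most $C(n^2s+s^2P_k)\le C\eta n^4$. Chebyshev's inequality shows that the final value satisfies $\mu\ge c\mu_*$ with probability $1-o(1)$. For the other final values, (9) gives

$$\mathbb E\Big[\frac{p_lh}{n^2}+\frac{p_lu}n\Big]\le C\eta\mu_*^2,\qquad\mathbb E\,\frac{p_l\|\mathcal T\|}n\le C\eta\mu_*\log^{L-1}n .\tag{10}$$

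**The remaining layer.** The difference $\mathcal T-\mathcal T^\circ$ has the form $B\mapsto XB+BY$. Since $Q_{l,a}Q_{l,a'}=0$ for $a\ne a'$, it affects only the diagonal of $G_l$. Thus

$$n^2G_l=\frac{\mu}{p_l^2}\mathbf 1\mathbf 1^*+H+\text{a diagonal matrix},\tag{11}$$

where $H$ is Hermitian and, with $A_0=A_l(v)-\operatorname{av}(v)I$,

$$v^*Hv=2\operatorname{Re}\big(\overline{\operatorname{av}(v)}\,\langle\mathcal T^\circ(I),A_0\rangle\big)+\langle A_0,\mathcal T^\circ(A_0)\rangle .$$

Condition on $\mathcal T$ and fix $v$ with $\|v\|_\infty\le1$. The matrix $A_0$ is a centered 2-Lipschitz function of $R_l$. The trace of $\mathcal T^\circ$ over the traceless matrices is $-\mu/n$, so the quadratic term has mean of modulus at most $|\mu|/(n^2-1)$. By (T1) and (T2), with probability at least $1-Ce^{-t}$,

$$|v^*Hv|\le C\Big(\frac{|\mu|}{n^2}+\sqrt{\frac{tu}n}+\frac{\sqrt{th}}n+\frac{t\|\mathcal T\|}n\Big).\tag{12}$$

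Polarization gives $\|H\|_{\infty\to1}\le4\sup_{\|v\|_\infty\le1}|v^*Hv|$. It follows that this supremum is at most twice the maximum over a $\frac1{16}$-net, which has at most $C^{p_l}$ points. Take $t=p_l\log n$ and a union bound. By (10), the last three terms of (12) have expectation at most

$$C\big(\sqrt{\eta\log n}+\eta\log^Ln\big)\mu_*=o(\mu_*).$$

By Markov's inequality, $\|H\|_{\infty\to1}=o(\mu)$ with probability $1-o(1)$.

**Rounding.** The diagonal matrix in (11) contributes a constant to the semidefinite program. Compare the maximizer $\Omega$ with $\mathbf 1\mathbf 1^*$ and use (T4). This gives $\mathbf 1^*\Omega\mathbf 1\ge(1-o(1))p_l^2$. Solving the program to additive accuracy $n^{-L}$ is enough for this conclusion.

The matrix $\Omega/p_l$ is positive semidefinite with trace one. Its top unit eigenvector $z$ therefore satisfies $\|\sqrt{p_l}\,z-\omega\mathbf 1\|^2=o(p_l)$ for some $\omega\in\mathbb T$. Since $|\operatorname{ph}(\zeta)-\omega|\le2|\zeta-\omega|$ for all $\zeta\in\mathbb C$, we get $|\operatorname{av}(\tilde w_l)|=1-o(1)$.

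After step 2, all layers thus satisfy $|\operatorname{av}(\tilde w_l)|\ge\gamma$ with probability $1-o(1)$.

### C.3 From guesses to the additive rate

We no longer condition on $S$. Put $\delta^2=(p+\log n)/(nN)$, which is $o(1)$ by (4), and

$$\mathcal E(v)=F(v)-\prod_j\overline{\operatorname{av}(v_j)} .$$

We claim that with probability $1-o(1)$, for every $l$ and all $v$ with $\|v_j\|_\infty\le1$ for $j\ne l$,

$$|\mathcal E(v)|\le C\delta^2\max\Big\{\|v_l\|_\infty,\ \frac{\|v_l\|_2}{\delta\sqrt{p_l}}\Big\}.\tag{13}$$

Fix $v$ for which this maximum is at most $1$, and let $B=A_L(v_L)\cdots A_1(v_1)$. Then $\|B\|\le1$ and $\|B\|_F\le\delta\sqrt n$. Take $t=C(p+\log n)$.

By (5), $\frac1n|\langle B,S-I\rangle|\le C\delta^2$ with probability at least $1-Ce^{-t}$. The function $\frac1n\operatorname{tr}B$ has mean $\prod_j\operatorname{av}(v_j)$. It is $C\delta/\sqrt n$-Lipschitz in $(R_1,\dots,R_L)$, because every term of its derivative contains the factor $W(v_l)$. By (T1) and $N\le n$, its deviation is at most $C\delta\sqrt t/n\le C\delta^2$ with the same probability. Now (T5) and a union bound prove (13).

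The bound is uniform, so it applies to the data-dependent guesses. Fix $l$, and put

$$a=\prod_{j\ne l}\overline{\operatorname{av}(\tilde w_j)},\qquad\omega_l=\operatorname{ph}(a),\qquad e_l=\frac{\|\hat w_l-\omega_l\mathbf 1\|_2}{\sqrt{p_l}} .$$

Comparing $\hat w_l$ with $\omega_l\mathbf 1$ in step 3 gives

$$\tfrac12|a|\,e_l^2\le|\mathcal E(\tilde w_1,\dots,\hat w_l-\omega_l\mathbf 1,\dots,\tilde w_L)|\le C\max\{\delta^2,\delta e_l\}.$$

Since $|a|\ge\gamma^{L-1}$, we obtain $e_l\le C\delta$.

Let $\omega=\prod_l\omega_l$. Telescoping gives $\|M(\hat w)-\omega M\|_F\le C\delta\sqrt n$. By (13), $|\mathcal E(\hat w)|\le C\delta$, and so $|F(\hat w)-\bar\omega|\le C\delta$. Therefore $\mathcal R(\hat M)\le C\delta^2$. ∎

## Appendix D: Application to Flat Operators

We again assume $2D\le n$ and use (6). Let $K$ be flat and $\mathcal K=K^{\otimes m}\otimes\bar K^{\otimes m}$. Index tensors by $(a,b)\in[n]^m\times[n]^m$. Averaging over a full diagonal layer is the projection $Z$ onto the coordinates for which $b$ is a rearrangement of $a$. There are at most $m!\,n^m$ of these, and all entries of $\mathcal K$ have modulus $n^{-m}$. Hence

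$$\|Z\mathcal KZ\|_F\le m!.\tag{14}$$

**Lemma 5.** *If $\psi=Z\psi$ is traceless, then $\|Z\mathcal K\psi\|\le m!\,n^{-m/4}\|\psi\|$.*

*Proof.* We have

$$\|Z\mathcal K\psi\|^2\le\sum_{\tau\in S_m}\sum_{y\in[n]^m}|(\mathcal K\psi)(y,y\circ\tau)|^2 .$$

Permuting the conjugate slots of $\psi$ preserves the hypotheses. So it suffices to prove $\|\phi\|\le\sqrt{m!}\,n^{-m/4}\|\psi\|$ for

$$\phi(y)=\sum_{a,b}\psi(a,b)\prod_iK_{y_ia_i}\overline{K_{y_ib_i}} .$$

When $a_i=b_i$, the $i$-th factor equals $1/n$ by flatness. With the other indices fixed, these terms sum to zero because $\psi$ is traceless. Removing them for each $i$ in turn restricts the sum to pairs with $a_i\ne b_i$ for all $i$.

For each remaining pair in the support of $\psi$, choose one permutation $\pi$ with $b=a\circ\pi$. It has no fixed point. This splits the restricted tensor into at most $m!$ pieces with disjoint supports. The piece belonging to $\pi$ is a function of $a$, and it is mapped by the kernel $\prod_iK_{y_ia_i}\overline{K_{y_ia_{\pi(i)}}}$. This kernel is a tensor product over the cycles of $\pi$.

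Consider a cycle $(1\,2\cdots j)$ and fix the value of $a_1$. The kernel applies $K$ to slot 1, multiplies by $\overline{K_{y_1a_2}}$, applies $K$ to slot 2, multiplies by $\overline{K_{y_2a_3}}$, and continues until it multiplies by $\overline{K_{y_ja_1}}$. These are $j$ unitaries and $j$ multipliers of modulus $n^{-1/2}$. Summing over $a_1$ costs a factor $\sqrt n$ by Cauchy–Schwarz. The cycle therefore has norm at most $n^{-(j-1)/2}$, which is at most $n^{-j/4}$ since $j\ge2$.

Each kernel thus has norm at most $n^{-m/4}$. Cauchy–Schwarz over the pieces finishes the proof. ∎

**Proof of Proposition 1.** Up to unitary factors at both ends, $\nu_\lambda$ is the product of the $L-1$ operators $Z\mathcal K_lZ$, restricted to their common invariant subspace $V_\lambda$. Apply (14) to one factor and Lemma 5 to the others. For $\lambda\in\Lambda_m$, this gives

$$\|\nu_\lambda\|_F\le(m!)^{L-1}n^{-m(L-2)/4}.$$

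By (6), $\mathbb E\Delta\le\sum_{m\ge1}\epsilon^m$ with $\epsilon=(2D)^{CL}Nn^{-(L-2)/4}$. We conclude as at the end of Appendix B. ∎
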